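# The Exact Effect of Power Arrivals on the Regret of Online Rate Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study rate selection over an unknown channel when the transmit power is set externally and changes over time. The throughput is unimodal in the rate and monotone in the power. Qureshi and Tekin bounded the regret by a sum of logarithmic terms over all $P$ powers, each discounted by an unevaluated arrival-dependent factor. We give an algorithm whose regret, on every arrival sequence, equals an explicit function of that sequence up to $o(\log T)$. For i.i.d. powers, the same algorithm attains the optimal constant with a finite-time remainder that is polylogarithmic in $P$. This constant is bounded in terms of the smallest gap alone. The leading term is also optimal for decreasing and for increasing arrivals. For any other block order, it cannot be lowered at the end of one block without being raised at the end of an earlier one. Optimality on all orders is impossible: on one order, every consistent policy loses a factor $P^{2/3}/6$ on some channel.**

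***Index Terms*—Rate selection, contextual unimodal bandits, monotone rewards, arrival order, regret lower bounds.**

## I. Introduction

A transmitter that runs on harvested energy, or shares its band under an interference limit, does not choose its own power. It can only match its rate to the power it is given, and on a millimeter wave link it must learn to do so from ACK/NAK feedback. Qureshi and Tekin [1] model this task as a contextual bandit with $K$ rates and $P$ powers. The throughput is unimodal in the rate and nondecreasing in the power. A rate that does poorly at a high power therefore does no better at a lower one, so the order in which the powers arrive matters.

The main theorem of [1] bounds the expected regret of the algorithm DRS-TS, on any arrival sequence, by

$$(1+\epsilon)\sum_{(p,i)}\gamma_{p,i}\frac{\Delta(p,i)}{D_i(p,p)}\log T+O(\log\log T)+C. \tag{1}$$

The sum covers all powers and at most two rates per power. Here $\Delta$ is a gap and $D$ is a Kullback–Leibler (KL) divergence. The factor $\gamma_{p,i}\in[0,1]$ is an average of probabilities of events in the algorithm's own run, and it is not evaluated. Setting it to one gives a bound linear in $P$. The frequentist algorithm of [2] has a bound of the same type.

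For a single power, the optimal constant is known [3], [4]. For stationary structured problems, it is the value of the Graves–Lai program [5], [6]. That value has been attained for linear rewards with i.i.d. contexts [7], and for general models with lower-order terms polynomial in the problem parameters [8]. Closest to our question is [9], which attains it for graph-structured contexts that arrive $\Theta(t^{\beta_p})$ times by round $t$, with $\beta_p>0$. This assumption lets the learner wait for a context to return, and it excludes the block arrivals of [1]. Ordered phases appear in [10], but there the learner decides when a phase ends. For monotone rewards and i.i.d. contexts, [11] obtains minimax rates, which are polynomial in $T$.

We use several known ideas. Exploration around a leader comes from [3], sums of divergences over related arms from [12], and elimination by monotone confidence bands from [11]. Our confidence bounds use the method of mixtures [13]. Our recursion is a triangular Skorokhod reflection map [14]. The analysis of the first epoch follows the shrinking-region principle of active learning [15]. The benefit of random order under one-sided information sharing also appears in [16].

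Our contributions are as follows.

- We propose an anytime algorithm, DRS-PE, and determine its regret to first order on every arrival sequence. An explicit recursion replaces the factors $\gamma_{p,i}$ (Theorem 1).
- For i.i.d. arrivals, we prove a finite-time bound with the optimal constant and only polylogarithmic dependence on $P$ (Theorem 2). No method that samples every power-rate pair can have such a bound.
- We prove matching lower bounds for all three arrival types of [1], and a stage-by-stage optimality property for other orders (Theorem 3). We also show that no policy is optimal on every order (Theorem 4).

## II. Problem Formulation

We use the model of [1]. There are $K\ge2$ rates $0<r_1<\dots<r_K$ and $P$ increasing powers, and we refer to both by their indices. Let $w_i=r_i/r_K$. In round $t$, the learner observes a power $p_t\in[P]$ and selects a rate $i_t\in[K]$. It then receives $X_t\in\{0,1\}$ with conditional mean $\psi(p_t,i_t)\in[0,1]$. The throughput is $\mu(p,i)=w_i\psi(p,i)$.

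An *instance* is a table $\mu$ with two properties:

- Each $\mu(\cdot,i)$ is nondecreasing.
- Each $\mu(p,\cdot)$ strictly increases up to a rate $i_p^*$ and strictly decreases after it.

Write $\mu_p^*=\mu(p,i_p^*)$ and $\Delta(p,i)=\mu_p^*-\mu(p,i)$, and let $\Delta_{\min}$ be the smallest positive gap. At power $p$, rate $i$ is a *neighbor* if $|i-i_p^*|=1$, and *far* if $|i-i_p^*|>1$.

Unless we say that the arrivals are i.i.d., the sequence $(p_t)$ is fixed and arbitrary. Over rounds $1,\dots,t$, let $n_p(t)$ count the arrivals of $p$, let $N_{p,i}(t)$ count the selections of $(p,i)$, and let $S(t)$ count all suboptimal selections. The regret is

$$R(t)=\sum_{p,i}\Delta(p,i)N_{p,i}(t).$$

We write $d(a,y)$ for the Bernoulli KL divergence, $d^+(a,y)=d(a,y)\mathbf 1\{a<y\}$, and $\log^+n=\log\max\{n,1\}$.

## III. The Learning Algorithm

Dynamic Rate Selection via Pooled Evidence (DRS-PE) takes an integer $Q\ge P$, with default $Q=P^2$. Set $B=8\log(KQ)$. The algorithm knows neither the horizon, the gaps, nor the future arrivals.

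**Pooled evidence.** Let $\mathcal E_k$ be the set of nonincreasing functions $\eta:[P]\to\{0,1/k,2/k,\dots,k\}$. Such a function is determined by $k^2$ superlevel sets, so $|\mathcal E_k|\le(P+1)^{k^2}$. Draw $k\ge1$ with probability $2^{-k}$, and then draw $\eta$ uniformly from $\mathcal E_k$. Every $\eta\in\mathcal E_k$ has prior mass at least $e^{-k^2B}$. For $y\in[0,1]$, define

$$M_t(p,i,y)=\mathbb E_\eta\prod_{s\le t:\ i_s=i,\ p_s\ge p}\frac{e^{-\eta(p_s)X_s}}{1-y+ye^{-\eta(p_s)}},\qquad G_t=\max_{0\le s\le t}\log M_s. \tag{2}$$

The statistic $G_t(p,i,y)$ measures the evidence that $\psi(p,i)<y$. It is nondecreasing in $t$ and in $y$. The upper confidence bound at level $f$ is

$$\overline\mu_t(p,i,f)=w_i\inf\big(\{y:G_{t-1}(p,i,y)\ge f\}\cup\{1\}\big).$$

Define $G'$ in the same way, after reversing the order of the powers and replacing $(X_s,y)$ by $(1-X_s,1-y)$. The lower confidence bound is

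$$\underline\mu_t(p,i,f)=w_i\sup\big(\{y:G'_{t-1}(p,i,y)\ge f\}\cup\{0\}\big).$$

**Confidence levels.** Let $\tau_0=0$, and let $\tau_m=e^{Bm^4}$ for $m\ge1$. Epoch $m$ consists of the rounds in $(\tau_{m-1},\tau_m]$. Split it into $P$ consecutive slots whose lengths differ by at most one. Assign these slots to the powers $P,P-1,\dots,1$, in that order.

Put $F_m=B(m+2)^4$ for $m\ge1$, and $F_0=F_1$. In epoch $m$, let $F(t,p)=F_{m-1}$ before the slot of $p$, and let $F(t,p)=F_m$ from the start of that slot. The level in round $t$ is

$$f_t=\min\{F(t,p_t),\ \log n_{p_t}(t)+82Bm^3\}. \tag{3}$$

The first term makes high powers explore first, so that lower powers can reuse their samples. The second limits exploration at rare powers. Since $F_{m-1}\ge B(m+1)^4$ and $(m+2)^4-(m-1)^4+1\le82m^3$, we have

$$\log n_{p_t}(t)+4Bm^3\le f_t\le\log n_{p_t}(t)+82Bm^3, \tag{4}$$

$$f_t=F(t,p_t)\quad\text{whenever}\quad\log n_{p_t}(t)\ge B(m-1)^4-B. \tag{5}$$

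**Algorithm 1: DRS-PE.** In round $t$ of epoch $m$:

1. Observe $p_t$. Compute $\underline\mu(i)$ and $\overline\mu(i)$ for every rate, at power $p_t$ and level $f_t$.
2. Choose a leader $\ell\in\arg\max_i\underline\mu(i)$, and put $\underline\mu^*=\underline\mu(\ell)$.
3. Let the active set $\mathcal A_t$ be the largest interval of rates that contains $\ell$ and whose other members satisfy $\overline\mu(i)\ge\underline\mu^*$.
4. With probability $m^{-1/2}$, select $i_t$ uniformly from $\mathcal A_t$. Otherwise, select it uniformly from $\mathcal A_t\cap\{\ell-1,\ell,\ell+1\}$.

## IV. Regret Analysis of DRS-PE

### A. Preliminaries

A pair $(p,i)$ is *critical* if $i$ is a neighbor at $p$ and $w_i>\mu_p^*$. These are the pairs that contribute to (1). Let $\mathcal C_i$ be the set of powers at which $i$ is critical. Put $y_{p,i}=\mu_p^*/w_i$. For $p\in\mathcal C_i$ and $q\ge p$, define

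$$D_i(q,p)=d^+(\psi(q,i),y_{p,i}),\qquad I_t(p,i)=\sum_{q\ge p}N_{q,i}(t)D_i(q,p).$$

Thus $D_i(q,p)$ is the information that one sample at $q$ gives against rate $i$ at $p$. It is zero if $i$ is optimal at $q$.

Set $x_{p,i}\equiv0$ for noncritical pairs. For critical pairs, define from the highest power downward

$$x_{p,i}(t)=\frac1{D_i(p,p)}\max_{s\le t}\Big[\log^+n_p(s)-\sum_{q>p}x_{q,i}(s)D_i(q,p)\Big]^+, \tag{6}$$

and let

$$\Lambda(t)=\sum_{p,i}\Delta(p,i)\,x_{p,i}(t).$$

This is a deterministic function of the instance and the arrival sequence.

Let $c_{p,i}$ solve the triangular system

$$\sum_{q\in\mathcal C_i,\ q\ge p}c_{q,i}D_i(q,p)=1\qquad(p\in\mathcal C_i). \tag{7}$$

Define

$$c_i^*=\sum_{p\in\mathcal C_i}\Delta(p,i)c_{p,i},\qquad c^*=\sum_ic_i^*,\qquad c^\circ=\sum_i\sum_{p\in\mathcal C_i}\frac{\Delta(p,i)}{D_i(p,p)}.$$

Let $\kappa>0$ be the minimum of $\Delta_{\min}$ and the nonzero values of $|w_i-\mu_p^*|$, taken over all powers $p$ and neighbors $i$. The instance is *regular* if none of these values is zero. For critical pairs,

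$$w_i\ge\kappa,\qquad \kappa\le y_{p,i}\le1-\kappa,\qquad D_i(p,p)\ge2\kappa^2,\qquad D_i(q,p)\le\log(1/\kappa).$$

For the lower bounds, we fix one arrival sequence for each horizon $T$, and the policy may know both. A policy is *consistent* if $\mathbb ER(T)=O(T^a)$ for every $a>0$ on every instance. The same definition applies under i.i.d. arrivals.

The arrivals have *stages* $\mathcal P_1,\dots,\mathcal P_J$, a fixed ordered partition of $[P]$, if there are times $0=T_0<\dots<T_J=T$ such that, for all $p,q\in\mathcal P_j$,

$$n_p(T_{j-1})=0,\qquad\log n_p(T_j)\sim\log T,\qquad\max_{t\le T}|\log^+n_p(t)-\log^+n_q(t)|=o(\log T).$$

The stages are *decreasing* if each lies entirely below the previous one, and *increasing* if each lies entirely above it. Equal blocks in any order form singleton stages. The Type I and Type II arrivals of [1] are decreasing and increasing blocks, respectively. I.i.d. arrivals with full support almost surely form a single stage.

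### B. Main Results

**Theorem 1.** *On every regular instance, for every arrival sequence and every $T\ge3$, DRS-PE satisfies*

$$\mathbb E\,|R(T)-\Lambda(T)|\le C(\log T)^{7/8},$$

*where $C$ depends only on $K$, $Q$ and $\kappa$. On all other instances, the bound holds with $C\log T/\log\log T$ on the right.*

In the format of (1), the arrival factor is now the explicit number

$$\frac{D_i(p,p)\,x_{p,i}(T)}{\log T}\le\frac{\log^+n_p(T)}{\log T}\le1.$$

In particular, $\Lambda(T)\le c^\circ\log T$ on every sequence.

**Theorem 2.** *Every instance has $c^*\le12/\Delta_{\min}^2$. Suppose that the instance is regular and that the powers are i.i.d. with law $\nu$, where $\min_p\nu(p)\ge1/Q$. Then, for all $T$, DRS-PE satisfies*

$$\mathbb ER(T)\le c^*\log T+C\big(B^{1/12}(\log T)^{11/12}+B^2\big),\qquad B=8\log(KQ),$$

*where $C$ depends only on $K$ and $\kappa$.*

With $Q=P^2$ and fixed $K$ and $\kappa$, the regret is $O(\log T+\log^2P)$. The remainder is $o(\log T)$ as soon as $\log^2P=o(\log T)$.

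**Theorem 3.** *Fix an instance and a consistent policy $\pi$.*

*(a) If $\log n_p(T)\sim\log T$ for all $p$, or if the arrivals are i.i.d. with full support, then $\mathbb ER^\pi(T)\ge(c^*-o(1))\log T$.*

*(b) For decreasing or increasing stages, $\mathbb ER^\pi(T)\ge\Lambda(T)-o(\log T)$. Moreover, $\Lambda(T)/\log T$ tends to $c^*$ for decreasing stages and to $c^\circ$ for increasing blocks.*

*(c) For arbitrary stages and any $j\le J$, suppose that $\mathbb ER^\pi(T_l)\le\Lambda(T_l)+o(\log T)$ for all $l<j$. Then $\mathbb ER^\pi(T_j)\ge\Lambda(T_j)-o(\log T)$.*

No algorithm can be optimal on all orders without a condition such as the one in (c).

**Theorem 4.** *Let $K=2$, $r_2=2r_1$ and $P\ge2$. Let the powers arrive in equal blocks in the order $P,1,2,\dots,P-1$. For every consistent policy $\pi$, there are an instance and a consistent policy $\pi'$ such that*

$$\limsup_{T\to\infty}\frac{\mathbb ER^\pi(T)}{\mathbb ER^{\pi'}(T)}\ge\frac{P^{2/3}}6.$$

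### C. Auxiliary Lemmas

We use three standard facts [17].

- *Ville's inequality:* a nonnegative supermartingale that starts at one ever reaches $e^a$ with probability at most $e^{-a}$.
- *Hoeffding's lemma:* $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for $X\in[0,1]$.
- *Pinsker's inequality:* $d(a,y)\ge2(a-y)^2$.

Unless stated otherwise, $C$ depends only on $K$ and $\kappa$, and may change from line to line.

The first lemma is deterministic. Fix $i$ and drop it from the notation. Write $a_q=\psi(q,i)$, $\Delta_q=w_i(y_q-a_q)$ and $\langle z\rangle_p=\sum_{q\ge p}z_qD(q,p)$. Call $q>p$ a *twin* of $p$ if $(a_q,y_q)=(a_p,y_p)$.

**Lemma 1.** *Let $\mathcal S\subseteq\mathcal C_i$.*

*(a) There are weights $u_p\ge0$, $p\in\mathcal S$, such that*

$$\sum_{p\in\mathcal S,\ p\le q}u_pD(q,p)\le\Delta_q\quad\text{for all }q,\text{ with equality for }q\in\mathcal S. \tag{8}$$

*If no member of $\mathcal S$ has a twin in a set $\mathcal U\supseteq\mathcal S$, then all $u_p$ are positive, and (8) is strict for $q\in\mathcal U\setminus\mathcal S$ with $\Delta_q>0$.*

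*(b) Given numbers $b_p\ge0$, define downward on $\mathcal S$*

$$g_p(h)=h-b_p-\sum_{q\in\mathcal S,\ q>p}z_q(h)D(q,p),\qquad z_p(h)=\frac{g_p(h)^+}{D(p,p)}. \tag{9}$$

*Each $z_p$ is nondecreasing in $h$. If $b=0$ and $h\ge0$, then $\langle z(h)\rangle_p=h$ on $\mathcal S$.*

*(c) Let $z\ge0$ and $h\ge0$. If $\langle z\rangle_p\ge h$ on $\mathcal C_i$, then $\sum_q\Delta_qz_q\ge hc_i^*$. If $z$ is supported on $\mathcal C_i$ and $\langle z\rangle_p\le h$ whenever $z_p>0$, then $\sum_q\Delta_qz_q\le hc_i^*$.*

*Proof.* Both $a_q$ and $y_q$ are nondecreasing in $q$. Let $p\le p'\le q$, with $p,p'\in\mathcal C_i$ and $\Delta_q>0$. We claim that

$$D(q,p)\le D(q,p'),\qquad\frac{D(q,p)}{\Delta_q}\le\frac{D(p',p)}{\Delta_{p'}}. \tag{10}$$

The first inequality holds because $y_p\le y_{p'}$. The second is trivial if $a_q\ge y_p$. Otherwise, for $a<y_p\le y$, write

$$\frac{d(a,y_p)}{y-a}=\frac{d(a,y_p)}{y_p-a}\cdot\frac{y_p-a}{y-a}.$$

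The first factor strictly decreases in $a$, by strict convexity of $d(\cdot,y_p)$. The second is nonincreasing in $a$ and strictly decreasing in $y$. This proves (10). It also shows that the second inequality is strict when $p=p'<q$ and $q$ is not a twin of $p$.

(a) Define $u$ by the equalities in (8), and use upward induction on $q$. If $\Delta_q=0$, then all $D(q,p)$ vanish. Otherwise, let $p'$ be the largest member of $\mathcal S$ below $q$. By (10),

$$\sum_{p\in\mathcal S,\,p<q}u_p\frac{D(q,p)}{\Delta_q}\le\sum_{p\in\mathcal S,\,p\le p'}u_p\frac{D(p',p)}{\Delta_{p'}}=1.$$

If there is no such $p'$, the left side is zero. This gives $u_q\ge0$ for $q\in\mathcal S$, and (8) for the other $q$. The inequality is strict if $u_{p'}>0$ and $q$ is not a twin of $p'$, which proves the second claim.

(b) Use downward induction to show that $g_p$ is nondecreasing. This is clear for the largest member of $\mathcal S$. If $p'$ is the successor of $p$ in $\mathcal S$, then

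$$g_p(h)=\min\{g_{p'}(h),0\}+b_{p'}-b_p+\sum_{q\in\mathcal S,\,q\ge p'}z_q(h)\big(D(q,p')-D(q,p)\big),$$

which is nondecreasing by (10). If $b=0$, then $g_p(0)=0$. Hence $g_p(h)\ge0$ for $h\ge0$, and $\langle z(h)\rangle_p=h$.

(c) Take $\mathcal S=\mathcal C_i$. By (8), $\sum_q\Delta_qz_q\ge\sum_pu_p\langle z\rangle_p$, with equality if $z$ is supported on $\mathcal C_i$. The choice $z=c$ gives $c_i^*=\sum_pu_p$, and the first claim follows.

For the second claim, let $p'$ be the lowest power at or above $p$ with $z_{p'}>0$. Then $\langle z\rangle_p\le\langle z\rangle_{p'}\le h$ by (10). If there is no such power, $\langle z\rangle_p=0$. Thus $\langle z\rangle_p\le h$ on all of $\mathcal C_i$. ∎

A round is *valid* if its confidence bounds contain $\mu(p_t,i)$ for every $i$. It is *settled* if it is valid and $\mathcal A_t=\{i^*_{p_t}\}$. Let $W$ be the total number of invalid rounds. Let $V_p(t)$ count the valid but unsettled rounds at power $p$ up to time $t$.

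**Lemma 2.** *(a) With probability at least $1-2KPe^{-f}$, the confidence bounds at all levels $f'\ge f$ hold for all $t$, $p$ and $i$.*

*(b) $\mathbb EW\le1$.*

*(c) When the bounds hold at power $p$, the active set is the maximal interval in $\{i:\overline\mu(i)\ge\underline\mu^*\}$ that contains $i_p^*$. At a fixed power and level, it can therefore only shrink while the bounds hold.*

*Proof.* For $y=\psi(p,i)$, monotonicity of $\psi$ gives each factor in (2) conditional mean at most one. So $M_t(p,i,y)$ is a supermartingale, and so is its mirror image. Ville's inequality and monotonicity in $y$ give (a).

By (a) and (4), and since $2KP^2\le e^B$,

$$\mathbb EW\le2KP^2\sum_{m\ge1}(1+Bm^4)e^{-4Bm^3}\le\sum_{m\ge1}e^{-Bm^3}\le1.$$

For (c), every rate $i$ from $\ell$ to $i_p^*$ has $\overline\mu(i)\ge\mu(p,i)\ge\mu(p,\ell)\ge\underline\mu^*$. At a fixed level, upper bounds can only decrease with time, and lower bounds can only increase. ∎

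**Lemma 3.** *For each integer $k\ge2/\kappa$, there is a random variable $A\ge B$ with $\mathbb P(A>2B+a)\le e^{-a}$ for $a\ge0$, and hence $\mathbb EA\le3B$, such that the following hold for all $t$. The constants do not depend on $k$.*

*(a) Let $\delta\in\{\kappa/8,\ \kappa/(2k^2)\}$ and $f>0$. Suppose that rate $i$ was selected at least $14\delta^{-4}(f+A)$ times at powers in $[u,v]$ before round $t$. Then*

$$\overline\mu_t(u,i,f)\le\mu(v,i)+\delta,\qquad\underline\mu_t(v,i,f)\ge\mu(u,i)-\delta.$$

*(b) With $\xi_t=C(S(t)/k^2+k^4A)$, every critical pair satisfies*

$$G_{t-1}(p,i,y_{p,i})-\xi_t\le I_t(p,i)\le G_{t-1}(p,i,y_{p,i}-k^{-2})+\xi_t.$$

*(c) If $t$ is in epoch $m$, then $V_p(t)\le C\sqrt m\,(\log^+n_p(t)+Bm^3+A)$.*

*Proof.* Below we use at most $8KP^2\le e^B$ nonnegative supermartingales that start at one. Let $A-B$ be the logarithm of their overall supremum. Ville's inequality gives the tail bound. Write $\psi_s=\psi(p_s,i_s)$.

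(a) Put $\theta=1/\lceil1/\delta\rceil\in[\delta/2,\delta]$ and $y=\psi(v,i)+\delta$. The upper bound is trivial if $y\ge1$. Otherwise, consider the $N$ selections in question. The Hoeffding supermartingale gives

$$\theta\sum(X_s-\psi_s)\le N\theta^2/8+A. \tag{11}$$

Keep only $\eta(q)=\theta\mathbf 1\{q\le v\}$ in (2). Since $\log(1-y+ye^{-\theta})\le-\theta y+\theta^2/8$,

$$G_{t-1}(u,i,y)\ge N(\theta\delta-\theta^2/4)-A-4B/\delta^2\ge\tfrac38N\delta^2-5A/\delta^2\ge f.$$

The lower bound is symmetric.

(b) Since $0\le I_t-I_{t-1}\le\log(1/\kappa)$, it suffices to compare $G_t$ with $I_t$. Write $y=y_{p,i}$, and consider

$$v_q(\theta)=-\theta\psi(q,i)-\log(1-y+ye^{-\theta}).$$

This function is concave, with $|v_q''|\le1/4$ and $v_q'(\theta)\le e^{-\theta}/\kappa$. Its supremum over $\theta\ge0$ is $d^+(\psi(q,i),y)$. The maximizer is

$$\theta_q=[\operatorname{logit}y-\operatorname{logit}\psi(q,i)]^+\in[0,\infty],$$

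which is nonincreasing in $q$.

Round $\min\{\theta_q,k\}$ down to a multiple of $1/k$. This gives $\eta\in\mathcal E_k$, and it loses at most $1/(8k^2)+e^{-k}/\kappa$ in each $v_q$. Replacing $y$ by $y-k^{-2}$ loses at most a further $1/(\kappa k^2)$. These losses occur only where $\psi(q,i)<y$, and there $i$ is suboptimal. Over the rounds in (2), the Hoeffding supermartingale with parameter $k^{-4}$ gives

$$\sum\eta(p_s)(X_s-\psi_s)\le S(t)/(8k^2)+k^4A.$$

The prior mass of $\eta$ costs at most $k^2B$. Therefore $G_t(p,i,y-k^{-2})\ge I_t-C(S(t)/k^2+k^4A)$.

For the other inequality, consider the selections of $i$ at powers $q\ge p$ with $\psi(q,i)<y$. Let $H_t$ be their log-likelihood ratio, comparing the true means with the mean $y$. Then $M_t(p,i,y)e^{-H_t}$ is a supermartingale. Indeed, at these selections the likelihood ratio changes the mean to $y$, and at the remaining selections in (2) the mean is already at least $y$. Hence $\log M_t\le H_t+A$.

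An increment $Z$ of $H$ at power $q$ has mean $D_i(q,p)$, is at most $\log(1/\kappa)$, and has second moment at most $1+\log^2(1/\kappa)$. For $\theta\in(0,1]$, we have $e^{\theta Z}\le1+\theta Z+\theta^2Z^2/(2\kappa)$, and so

$$\mathbb Ee^{\theta Z}\le\exp(\theta D_i(q,p)+C\theta^2).$$

The resulting supermartingale with $\theta=k^{-2}$ gives $H_t\le I_t+CS(t)/k^2+k^2A$. The right side is nondecreasing in $t$, so the bound on $\log M_t$ also holds for $G_t$.

(c) Call a rate *coarse* in a round if $\overline\mu>\mu+\kappa/8$ or $\underline\mu<\mu-\kappa/8$. By (a) and (4), the number of selections of coarse rates at $p$ up to time $t$ is at most

$$C(\log^+n_p(t)+Bm^3+A). \tag{12}$$

In a valid unsettled round $s$, both $i_p^*$ and some suboptimal rate are active. One of these two is coarse, because their gap is at least $\kappa$. Let $Y_s$ indicate that a coarse rate is selected. Its conditional mean is $\pi_s\ge1/(K\sqrt m)$ for $s\le t$. Over the valid unsettled rounds at $p$, the process $\exp\sum(\pi_s/2-Y_s)$ is a supermartingale. Thus $V_p(t)\le2K\sqrt m\,(\sum Y_s+A)$, and (12) completes the proof. ∎

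Given $k$, call a round *sharp* if it is valid and $\underline\mu^*\ge\mu^*_{p_t}-\kappa/(2k^2)$. This property is determined before $i_t$ is drawn. In a sharp round the leader is $i^*_{p_t}$, and neighbors with $w_i<\mu^*_{p_t}$ are inactive. We record three consequences.

- **(F1)** In a settled round, every critical pair $(p_t,i)$ has $I_t(p_t,i)\ge f_t-\xi_t$. Indeed, $\overline\mu(i)<\mu^*_{p_t}$ implies $G_{t-1}(p_t,i,y_{p_t,i})\ge f_t$.
- **(F2)** If a critical pair $(p_t,i)$ is selected in a sharp round, then $I_t(p_t,i)\le f_t+\xi_t$. Indeed, $\overline\mu(i)>w_i(y_{p_t,i}-k^{-2})$ implies $G_{t-1}(p_t,i,y_{p_t,i}-k^{-2})<f_t$.
- **(F3)** In a sharp round of epoch $m$, the probability of selecting a far rate is at most $K/\sqrt m$ times that of selecting a neighbor. Indeed, a far rate is active only if a neighbor is, and an active neighbor has probability at least $1/K$.

### D. Proof of Theorem 1

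Here constants may also depend on $Q$, and we may assume that $T$ is large. Put $L=\log T$ and $k=\lceil L^{1/6}\rceil$. Round $T$ lies in an epoch $m_T\le CL^{1/4}$.

Let $\widehat N_{p,i}(t)$ count the selections of a critical pair in sharp rounds, and set it to zero for the other pairs. Let $Z$ count all remaining suboptimal selections up to $T$.

*Step 1: Bounding $Z$.* The event $A>L$ has probability at most $C/T$, so it contributes $O(1)$ to $\mathbb EZ$. Invalid rounds contribute at most $\mathbb EW\le1$. By Lemma 3(c), valid rounds with $n_{p_t}(t)\le L^3$ contribute at most

$$CL^{1/8}(L^{3/4}+\mathbb EA)\le CL^{7/8}.$$

Now suppose that $A\le L$, and that a valid round at $p$ with $n_p(t)>L^3$ is not sharp. Lemma 3(a) gives

$$n_p(t)-1-W-V_p(T)\le N_{p,i_p^*}(t-1)\le Ck^8L\le CL^{7/3}.$$

Since $V_p(T)\le CL^{9/8}$, this forces $W\ge V_p(T)$. Such rounds therefore contain at most $PW$ suboptimal selections in total.

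Next, let $Y_m$ count the selections of neighbors in sharp rounds of epoch $m$. These neighbors are coarse, so (12) gives $\mathbb E(Y_1+\dots+Y_m)\le Cm^4$. By (F3) and summation by parts, far rates in sharp rounds contribute at most

$$K\sum_{m\le m_T}m^{-1/2}\,\mathbb EY_m\le Cm_T^{7/2}\le CL^{7/8}.$$

For a regular instance this covers all cases, and $\mathbb EZ\le CL^{7/8}$.

Otherwise, a neighbor with $w_i=\mu_p^*$ may be selected in a sharp round. As in (F2), this requires $G_{t-1}(p,i,1-k^{-2})<f_t$. Put $h=\lfloor\log k\rfloor$, and take $\eta(q)=h\mathbf 1\{q\le p\}\in\mathcal E_h$. Each sample at $p$ contributes a factor of at least $e^{h(1-X_s)}/2$ to (2). Since $1-\psi(p,i)\ge\kappa$, inequality (11) shows that $N$ samples contain at least $\kappa N/2-CA$ failures. Hence

$$h(\kappa N/2-CA)-N\log2-h^2B<f_t\le CL.$$

This gives $N\le C(L/\log L+A)$, and so $\mathbb EZ\le CL/\log L$.

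In both cases $\mathbb ES(T)\le CL$, and therefore $\mathbb E\xi_T\le CL^{2/3}$.

*Step 2: The information tracks $\log^+n_p$.* Define $\widehat I$ as $I$, with $\widehat N$ in place of $N$. Put $v=W+\max_pV_p(T)$ and

$$\zeta=\xi_T+82Bm_T^3+\log(1+v)+Z\log(1/\kappa).$$

Then $\mathbb E\zeta\le C(L^{3/4}+\mathbb EZ)$. For every critical pair and $t\le T$, we claim that

$$\begin{aligned}\widehat I_t(p,i)&\ge\log^+n_p(t)-\zeta&&\text{always},\\ \widehat I_t(p,i)&\le\log^+n_p(t)+\zeta&&\text{if }\widehat N_{p,i}\text{ increases at }t.\end{aligned} \tag{13}$$

The second line follows from (F2) and (4). The first is trivial if $n_p(t)\le1+v$. Otherwise, one of the last $v+1$ arrivals of $p$, say in round $s$, is settled. It satisfies

$$n_p(s)\ge n_p(t)-v\ge n_p(t)/(1+v).$$

Now apply (F1), (4), and the bound $I-\widehat I\le Z\log(1/\kappa)$.

*Step 3: Comparison with (6).* Fix $i$, and let $e_q=\max_{t\le T}|\widehat N_{q,i}(t)-x_{q,i}(t)|$. For $p\in\mathcal C_i$, let $g(s)$ be the expression in brackets in (6), and put $\zeta'=\zeta+\sum_{q>p}D_i(q,p)e_q$.

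By (13), $D_i(p,p)\widehat N_{p,i}(s)\ge g(s)-\zeta'$ for every $s$. Also, $D_i(p,p)\widehat N_{p,i}(s)\le g(s)+\zeta'$ whenever $\widehat N_{p,i}$ increases at $s$. Since $\widehat N_{p,i}$ is nondecreasing and starts at zero,

$$\Big|D_i(p,p)\widehat N_{p,i}(t)-\max_{s\le t}g(s)^+\Big|\le\zeta'.$$

Thus $e_p\le\zeta'/D_i(p,p)$, and downward induction gives $e_p\le C\zeta$ for all $p$. Hence $|R(T)-\Lambda(T)|\le C\zeta+Z$. Taking expectations proves the theorem. ∎

*Remark 1.* This proof uses the levels only through (4). Suppose that $f_t$ is multiplied by a constant $\beta\ge1$ whenever $p_t=P$. The same proof then applies with $\beta\log^+n_P$ in (6) and (13), and with constants that depend on $\beta$.

### E. Proof of Theorem 2

*Step 1: The bound on $c^*$.* Group the powers by $\mu_p^*$, using at most $3/\Delta_{\min}$ intervals of length $\Delta_{\min}/2$. If $p<q$ lie in one group, then $\Delta(q,i_p^*)\le\mu_q^*-\mu_p^*<\Delta_{\min}$. The optimal rate is therefore constant on each group.

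Let $v$ be the highest power of a group, and allocate $2/\Delta(v,i)^2$ to each neighbor $i$ at $v$. For every $p\in\mathcal C_i$ in the group, Pinsker's inequality gives $D_i(v,p)\ge\Delta(v,i)^2/2$. Thus $\langle z\rangle_p\ge1$ for this allocation $z$. It costs at most $4/\Delta_{\min}$ per group, so Lemma 1(c) gives $c^*\le12/\Delta_{\min}^2$.

*Step 2: The first epoch.* Here the level is always $F_1$, and selection is uniform over the active set. Let $n_0=\lceil14(8/\kappa)^4(F_1+3B)\rceil\le CB$. Let $\sigma$ be the first round at whose start one of the following occurs:

- A confidence bound at level $F_1$ fails at some pair.
- The conclusion of Lemma 3(a), with $\delta=\kappa/8$ and $f=F_1$, fails for some rate and some interval holding at least $n_0$ samples of that rate.

Lemmas 2 and 3 give $\mathbb P(\sigma<\infty)\le2e^{-B}=2/\tau_1$. The rounds of this epoch from $\sigma$ onward thus cost at most $2$ in expectation.

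Partition $[P]$ into *cells* by the value of $\lfloor(8/\kappa)\sum_i\mu(p,i)\rfloor$. There are at most $1+8K/\kappa$ cells. Each is an interval on which every $\mu(\cdot,i)$ varies by at most $\kappa/8$.

Fix a cell and a rate $i$. Let $m_t(p)$ count the selections of $i$ before round $t$ at powers of the cell that are at least $p$. Let $\mathcal D_t$ be the set of powers $p$ in the cell at which $i$ would be active and $m_t(p)<n_0$. Set $\mathcal D_t=\emptyset$ for $t\ge\sigma$. By Lemma 2(c), these sets shrink with $t$. Define

$$\Phi_t=\sum_{p\in\mathcal D_t}\nu(p)\Big(1-\frac{m_t(p)}{2n_0}\Big)\in\big[\nu(\mathcal D_t)/2,\ \nu(\mathcal D_t)\big].$$

If $p_t=q\in\mathcal D_t$, then $i$ is selected with probability at least $1/K$. In that case, the term of every $p\le q$ in $\mathcal D_t$ drops by at least $\nu(p)/(2n_0)$. Since $p_t$ is independent of the past,

$$\mathbb E[\Phi_t-\Phi_{t+1}\mid\text{past}]\ge\frac1{2Kn_0}\sum_{p,q\in\mathcal D_t,\ p\le q}\nu(p)\nu(q)\ge\frac{\Phi_t^2}{4Kn_0}.$$

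By Jensen's inequality, $1/\mathbb E\Phi_t$ grows by at least $1/(4Kn_0)$ per round. Hence $\mathbb E\Phi_t\le4Kn_0/t$, and

$$\sum_{t\le\tau_1}\mathbb P(p_t\in\mathcal D_t)\le8Kn_0(1+B)\le CB^2.$$

The same bound holds for the mirrored sets $\mathcal D'_t$, which count selections at powers at most $p$.

Suppose that a suboptimal rate $i$ is active at $p$ before $\sigma$. Then $p$ lies in the set $\mathcal D_t$ of $i$ or in the set $\mathcal D'_t$ of $i_p^*$. Otherwise, we would have

$$\overline\mu(i)\le\mu(p,i)+\kappa/4<\mu_p^*-\kappa/4\le\underline\mu^*.$$

Summing over cells and rates gives $\mathbb ER(\tau_1)\le CB^2$.

*Step 3: A good event for each later epoch.* Let $m\ge2$ and $\tau=\tau_{m-1}$. Apply Lemma 3 with $k_m=\lceil C_1m^{2/3}\rceil$, where $C_1\ge2/\kappa$ is chosen below. Note that $4PQ\le\tau^{1/4}$, and that $m$, $k_m$ and $F_m$ are at most polylogarithmic in $\tau$. Let $\Omega_m$ be the event that:

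1. Each power arrives at least $\tau/(8PQ)$ times in every slot of epochs $m-1$ and $m$.
2. $W\le\tau^{1/2}$.
3. All confidence bounds at levels at least $F_{m-1}$ hold.
4. $A\le F_m$.

Each count in condition 1 has mean at least $\tau/(4PQ)\ge\tau^{3/4}$. By the Chernoff and Markov inequalities, conditions 1 and 2 fail with probability at most $C\tau^{-1/2}$. Conditions 3 and 4 each fail with probability at most $1/\tau_m$.

Under condition 4, Lemma 3(c) gives $\sum_pV_p(\tau_m)\le C\tau^{1/2}$. Together with $\mathbb EW\le1$, these bounds show that the expected number of suboptimal selections in epoch $m$ outside $\Omega_m$ is at most $C$.

*Step 4: Exploration proceeds from the top down.* Work on $\Omega_m$. Suppose that $\tau\ge C_2$, where $C_2$ is large in terms of $K$, $\kappa$ and $C_1$. Then each power has at most $2\tau^{1/2}$ unsettled rounds up to $\tau_m$.

Before epoch $m$, each power has arrived at least $\tau/(8PQ)\ge\tau^{3/4}/2$ times, and its optimal rate has been selected at least $\tau^{3/4}/4$ times. By (5), condition 3 and Lemma 3(a), every round of epoch $m$ has $f_t=F(t,p_t)$ and is sharp.

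In epoch $m-1$, (5) applies once $n_p\ge\tau e^{-2B}$. In the last slot of that epoch, each power therefore has at least $\tau/(16PQ)>2\tau^{1/2}$ arrivals at level $F_{m-1}$. One of them is settled. By Lemma 2(c), the power remains settled until its own slot in epoch $m$. In that slot it has a settled arrival at level $F_m$, and it then remains settled for the rest of the epoch.

Thus all suboptimal selections at a power in epoch $m$ occur in its own slot.

Fix $i$, and put $\xi=\xi_{\tau_m}$. For $p\in\mathcal C_i$, let $z_p$ count the selections of $(p,i)$ in epoch $m$, and put $z_p=0$ elsewhere. By (F1), $I_\tau(p,i)\ge F_{m-1}-\xi$. If $z_p>0$, the last of these selections comes after all those at higher powers. Hence (F2) gives

$$\langle z\rangle_p\le F_m-F_{m-1}+2\xi.$$

By Lemma 1(c), critical pairs cost at most $c^*(F_m-F_{m-1}+2\xi)$ in the epoch.

*Step 5: Summation.* By regularity, noncritical neighbors are never selected in sharp rounds. Far rates in sharp rounds are controlled in expectation by (F3). Using $S\le R/\kappa$ and $F_m-F_{m-1}\le CBm^3$, we obtain

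$$\mathbb E[R(\tau_m)-R(\tau_{m-1})]\le c^*(F_m-F_{m-1})+C_3\Big(Bm^{5/2}+Bk_m^4+\frac{\mathbb ER(\tau_m)}{k_m^2}\Big).$$

The constant $C_3$ does not depend on $C_1$. Choose $C_1$ so that $C_3\sum_mk_m^{-2}\le1/2$. The epochs $m\ge2$ with $\tau_{m-1}<C_2$ contain at most $C_2^{16}$ rounds in total. Hence

$$\mathbb ER(\tau_m)\le c^*F_m+C(B^2+Bm^{11/3})+C_3\sum_{j=2}^m\frac{\mathbb ER(\tau_j)}{k_j^2}.$$

The last term is at most $\mathbb ER(\tau_m)/2$, so $\mathbb ER(\tau_m)\le C(B^2+Bm^4)$. Substituting this back bounds the last term by $C(B^2+Bm^{11/3})$.

Step 2 covers $T\le\tau_1$. If $T$ lies in epoch $m\ge2$, then $m\le2(\log T/B)^{1/4}$ and $F_m\le\log T+82Bm^3$. The theorem follows from $R(T)\le R(\tau_m)$. ∎

### F. Proof of Theorem 3

We use the Bretagnolle–Huber inequality and the divergence decomposition [17]. For two instances and an event $E$ determined by the first $t$ rounds, they give

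$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12\exp\Big(-\sum_{q,i}\mathbb EN_{q,i}(t)\,d(\psi(q,i),\psi'(q,i))\Big). \tag{14}$$

**Lemma 4.** *Let the policy be consistent, let $(p,i)$ be critical, and let $t=t(T)\le T$ satisfy $\log n_p(t)\sim\log T$. Along any subsequence on which $\mathbb ER(t)=O(\log T)$,*

$$\liminf\ \mathbb EI_t(p,i)/\log T\ge1.$$

*The same holds with $t=T$ for i.i.d. arrivals with full support.*

*Proof.* Put $j=i_p^*$. Take $\epsilon>0$ so small that no entry of $\mu$, and none of $w_1,\dots,w_K$, lies in $(\mu_p^*,\mu_p^*+2\epsilon]$. Obtain $\mu'$ by two changes:

1. If $\psi(p,j)<1$, replace $\mu(q,j)$ by $\max\{\mu(q,j),\mu_p^*+2\epsilon\}$ at every $q$ with $\mu_q^*>\mu_p^*$.
2. Replace $\mu(q,i)$ by $\max\{\mu(q,i),\mu_p^*+\epsilon\}$ at every $q\ge p$.

Both changes preserve monotonicity in the power. The first affects only entries equal to $\mu_p^*$, so it preserves all comparisons between adjacent rates.

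Where the second change has an effect, $\mu(q,i)\le\mu_p^*\le\mu(q,j)$. That row therefore decreases from $j$ to $i$ and beyond. If $\mu'(q,j)>\mu_p^*+\epsilon$, no adjacent comparison changes. Otherwise, either $\mu_q^*=\mu_p^*$ or $\psi(p,j)=1$. In the first case $j$ is optimal at $q$. In the second case $i=j+1$, and no rate below $j$ can reach $w_j$, so again $j$ is optimal at $q$. The peak then moves from $j$ to $i$.

Thus $\mu'$ is an instance, and in it $i$ beats $j$ at $p$ by $\epsilon$. Every changed entry is suboptimal under $\mu$. The sum in (14) is therefore at most $\mathbb EI_t(p,i)+\omega(\epsilon)\mathbb ES(t)$, where $\omega(\epsilon)\to0$ as $\epsilon\to0$.

Take $E=\{N_{p,j}(t)\ge n_p(t)/2\}$. Consistency on both instances bounds the left side of (14) by $T^{-1+o(1)}$. For i.i.d. arrivals, take $E=\{N_{p,j}(T)\ge\nu(p)T/4\}$ instead. The same bound holds, since $n_p(T)\ge\nu(p)T/2$ except with exponentially small probability. Let $T\to\infty$, and then let $\epsilon\to0$. ∎

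In all three parts of the theorem, it suffices to consider subsequences on which the regret in question is $O(\log T)$. Part (a) follows from Lemma 4 at $t=T$ and Lemma 1(c).

We next evaluate $\Lambda$ for staged arrivals. Fix $i$, and define $z$ stage by stage. In stage $j$, use (9) with $\mathcal S=\mathcal P_j\cap\mathcal C_i$ and

$$b_p=\sum_{q>p,\ q\in\mathcal P_1\cup\dots\cup\mathcal P_{j-1}}z_qD(q,p),$$

and set $z_p=z_p(1)$. Put $z_p=0$ outside $\mathcal C_i$. We claim that, uniformly in $t\le T$,

$$x_{p,i}(t)/\log T=z_p\big(\log^+n_p(t)/\log T\big)+o(1)\qquad(p\in\mathcal C_i).$$

Use downward induction on $p$, and let $p\in\mathcal P_j$. Both sides vanish up to $T_{j-1}$. During stage $j$, earlier stages contribute $(b_p+o(1))\log T$ to the sum in (6), and later stages contribute nothing. The functions $z_q(\cdot)$ are Lipschitz, so the bracket in (6), divided by $\log T$, equals $g_p+o(1)$. By Lemma 1(b), taking the running maximum changes the normalized value only by $o(1)$. After $T_j$, later stages can only lower the bracket. This proves the claim.

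Hence $\Lambda(T_j)/\log T$ tends to the cost $\sum\Delta_pz_p$ of the first $j$ stages, summed over the rates.

(b) For decreasing stages, $z$ is the solution $c$ of (7), by Lemma 1(b). Part (a) then gives the lower bound.

For increasing stages, $b=0$. Moreover, for $p\in\mathcal P_j$, the quantity $I_{T_j}(p,i)$ involves only powers in $\mathcal P_j$. Apply Lemma 4 at $T_j$, and (8) with $\mathcal S=\mathcal P_j\cap\mathcal C_i$. The regret of rate $i$ on $\mathcal P_j$ is then at least $(\sum u_p-o(1))\log T$, and $\sum u_p=\sum_{p\in\mathcal S}\Delta_pz_p$. Sum over $i$ and $j$. For singleton stages, $z_p=1/D(p,p)$, which gives $c^\circ$.

(c) Suppose that the conclusion fails along a subsequence. Pass to a further subsequence on which $\mathbb EN_{q,i}(T_l)/\log T$ converges for all suboptimal pairs and all $l\le j$. Assume inductively that the limits at $T_{l-1}$ equal $z$ on the first $l-1$ stages.

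Fix $i$, and let $z'\ge0$ be the increment of the limits during stage $l$. It is supported on $\mathcal U=\mathcal P_1\cup\dots\cup\mathcal P_l$. Let $\mathcal S=\{p\in\mathcal P_l:z_p>0\}$. Lemma 4 gives $\langle z'\rangle_p\ge1-b_p$ on $\mathcal S$, and the restriction of $z$ to $\mathcal S$ satisfies these constraints with equality. By (8),

$$\sum_q\Delta_qz'_q\ge\sum_{p\in\mathcal S}u_p\langle z'\rangle_p\ge\sum_{p\in\mathcal S}u_p(1-b_p)=\sum_{p\in\mathcal S}\Delta_pz_p. \tag{15}$$

For $l=j$, summing over the rates gives a contradiction. For $l<j$, the hypothesis of (c) forces equality in (15) for every rate.

No $p\in\mathcal S$ has a twin $q\in\mathcal U$. Indeed, such a $q$ would have the same optimal rate as $p$, and so would be critical. Its constraint is met by $z$ on the powers of $\mathcal U$ that are at least $q$. Since $D(\cdot,q)=D(\cdot,p)$ on these powers, we would get $z_p=0$.

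By the strict form of Lemma 1(a), equality in (15) therefore forces $z'$ to be supported on $\mathcal S$, with $\langle z'\rangle_p=1-b_p$ there. This triangular system has a unique solution, so $z'=z$ on $\mathcal S$. This completes the induction. ∎

### G. Proof of Theorem 4

For $\delta\in(0,1/8]$, define the instance $\mu_\delta$ by

$$\mu(p,2)=\tfrac14\ \text{ for all }p,\qquad\mu(P,1)=\tfrac38,\qquad\mu(p,1)=\tfrac14+\delta\ \text{ for }p<P.$$

Put $d_\delta=d(\frac14,\frac14+\delta)$. Pinsker's inequality and the bound $d(a,y)\le(a-y)^2/(y(1-y))$ give $2\delta^2\le d_\delta\le6\delta^2$.

Power $P$ arrives only in the first block, where all these instances agree. Hence

$$z=\limsup_{T\to\infty}\mathbb EN_{P,2}(T)/\log T$$

does not depend on $\delta$. Now fix $\delta=P^{-1/3}/8$.

Suppose first that $z>1/(2d_\delta)$. On $\mu_{1/8}$, the regret of $\pi$ is at least $\log T/(16d_\delta)$ along a subsequence. By Theorem 1, the regret of DRS-PE is $(1+o(1))\log T/(8d_{1/8})$. The limiting ratio is at least $d_{1/8}/(2d_\delta)\ge P^{2/3}/6$.

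Suppose instead that $z\le1/(2d_\delta)$, and consider $\mu_\delta$. Let $\pi'$ be the algorithm of Remark 1 with $\beta=d_{1/8}/d_\delta$. It is consistent. To first order it explores only at power $P$, so its regret is $(1+o(1))\log T/(8d_\delta)$.

We may assume that $\pi$ has regret $O(\log T)$, since otherwise the ratio is unbounded. At the end of block $p<P$, the only powers at least $p$ that have arrived are $p$ and $P$. Lemma 4 then gives

$$\mathbb EN_{p,2}(T)\ge(1-o(1))\log T/(2d_\delta).$$

Each of these selections costs $\delta$. The limiting ratio is therefore at least $4(P-1)\delta\ge P^{2/3}/4$. ∎

## V. Illustrative Results

The throughput table in [1] consists of groups of nearly equal rows. Consider the idealized case in which all $P$ rows are equal, and let $c_1$ be the optimal constant for one row. Then $c^*=c_1$ and $c^\circ=Pc_1$.

For equal blocks, (6) shows that a power contributes to the leading term exactly when it is a *record*, meaning that it is higher than every earlier power. Table I lists the resulting coefficients.

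**Table I. Coefficient of $\log T$ when all rows are equal**

| Arrivals | Bound (1) with $\gamma=1$, $\epsilon\to0$ | DRS-PE | Optimality |
|---|---|---|---|
| I.i.d. | $Pc_1$ | $c_1$ | Theorem 3(a) |
| Decreasing blocks | $Pc_1$ | $c_1$ | Theorem 3(b) |
| Increasing blocks | $Pc_1$ | $Pc_1$ | Theorem 3(b) |
| Blocks with $\rho$ records | $Pc_1$ | $\rho c_1$ | Stage by stage, Theorem 3(c) |

A uniformly random block order has $1+\frac12+\dots+\frac1P$ records on average, so its coefficient grows only like $c_1\log P$.

The factors $\gamma_{p,i}$ in (1) may be smaller than one, and we do not compare them with ours term by term. For the first three rows, however, Theorem 3 shows on every instance that no consistent policy has a smaller leading term than DRS-PE.

## VI. Conclusion

We replaced the implicit arrival factors of [1] by a recursion that gives the regret of DRS-PE to first order on every arrival sequence. The result is optimal for i.i.d., decreasing and increasing arrivals. For i.i.d. arrivals and a fixed margin $\kappa$, the whole bound is polylogarithmic in the number of powers.

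For general orders, instance optimality is impossible. We have not determined whether the factor $P^{2/3}$ of Theorem 4 can be matched. DRS-PE also needs more computation than DRS-TS, and we have not evaluated it in simulation.
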